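\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\df}{\delta_{\mathrm{fail}}}
\newcommand{\pc}{p_{\mathrm{col}}}
\newcommand\myparagraph[1]{\smallskip\noindent\textbf{#1.}}

\title{A Short Analysis of Private Sketches for Jaccard Similarity Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Aum\"uller, Bourgeat, and Schmurr: MinHash with randomized response estimates the Jaccard similarity of sets of at least $\tau$ items within $O(\sqrt{\alpha/(\tau\varepsilon)})$, while protecting changes of $\alpha$ items with privacy budget $\varepsilon$. The proof treats the privacy noise as one more way for MinHash to miss, so that the noise only rescales the similarity. It applies to the original mechanism and estimator, for a wider range of budgets than the original proof. Their bound for Laplace noise also receives a short proof, for the close pairs to which their argument applies.
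\end{abstract}

\section{Introduction}

Users who want to compare their item sets may be unwilling to hand them to a curator. Differential privacy~\cite{DMNS}, in its local form, lets each of them publish a randomized sketch instead. Aum\"uller, Bourgeat, and Schmurr~\cite{ABS} built two such sketches from MinHash, called \texttt{RRMinHash} and \texttt{NoisyMinHash}. Their main result~\cite[Theorem~2]{ABS} concerns the first. It says that, for a suitable range $B$ and length $K$ of the sketch, the estimation error is
\[
O\bigl(\sqrt{\alpha/(\tau\varepsilon)}\bigr)
\]
with probability at least $1-\df$. The hidden constant may depend on $\df$ and on the additive privacy parameter $\delta$.

The proof in~\cite{ABS} finds the probability that two noisy hash values collide by adding up four cases. It then carries the resulting polynomial through a Chernoff bound and simplifies under a side condition, which forces $B\ge3$ and $\varepsilon\ge\ln4$.

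We replace these calculations by one observation. Randomized response keeps a value with some probability $\lambda$ and otherwise redraws it uniformly. A redrawn value collides with probability $1/B$, exactly as two distinct MinHash values do. So private sketches of similarity $J$ collide like \emph{ordinary} sketches of similarity $\lambda^2J$, and the error is the usual $O(1/\sqrt K)$ divided by $\lambda^2$.

Section~\ref{sec:rr} carries this out. Theorem~\ref{thm:rr} gives an explicit bound for the unchanged mechanism and every $\varepsilon>0$, with a constant that is uniform over all $\varepsilon\ge\delta$. As $\varepsilon\to0$, no uniform constant exists for that mechanism (Appendix~\ref{app}), but a small adjustment covers these budgets too (Corollary~\ref{cor}). Section~\ref{sec:lap} treats \texttt{NoisyMinHash}. The main result depends neither on that section nor on the appendix. Section~\ref{sec:related} records what is taken from earlier work.

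\section{Local Differential Privacy}

\begin{definition}
A randomized algorithm $\mathcal A$, run by a single user, is $(\varepsilon,\delta)$-LDP if
$\Pr[\mathcal A(x)\in S]\le e^\varepsilon\Pr[\mathcal A(y)\in S]+\delta$
for all neighboring inputs $x,y$ and all events $S$.
\end{definition}

\noindent Only singletons $S$ are considered in~\cite{ABS}; we prove the stronger, standard form. The shared hash functions are drawn independently of the inputs. Since they are public, we count them as part of the output.

\section{Basic Setup}

A user vector is a subset of $[m]=\{1,\dots,m\}$ with at least $\tau$ elements, and $J=J(x,y)=|x\cap y|/|x\cup y|$. Throughout, $\varepsilon>0$ and $\delta,\df\in(0,1)$. Our $\delta$ is called $\delta_{\mathrm{DP}}$ in~\cite{ABS}. We write $\ell=\ln(1/\delta)$. Hidden constants depend only on $\delta$ and $\df$.

\myparagraph{Neighboring Notion}
Two user vectors are neighbors if their symmetric difference has at most $\alpha$ elements, where $1\le\alpha\le\tau$. With $\rho=\alpha/\tau\le1$, neighbors satisfy $1-J\le\rho$.

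\myparagraph{Basic Tail Bounds}
Let $X$ be binomial with $K$ trials and success probability $q$. We use Hoeffding's inequality~\cite{Hoeffding} and the Chernoff bound~\cite[Theorem~4.4]{MU}:
\begin{align}
\Pr\Bigl[\,|X/K-q|>\sqrt{\ln(2/\df)/(2K)}\,\Bigr]&\le\df,\label{eq:hoeffding}\\
\Pr[X>(1+\beta)\mu]&\le e^{-\beta^2\mu/3}.\label{eq:chernoff}
\end{align}
The second holds for $0<\beta\le1$ and $\mu=Kq$. Since upper tails increase with $q$, it also holds for $Kq\le\mu\le K$.

\subsection{Range-$B$ MinHash}

A MinHash function $h_{\min}$ picks the first element of a set in a uniformly random order of $[m]$~\cite{Broder}. We have $h_{\min}(x)=h_{\min}(y)$ exactly when the first element of $x\cup y$ lies in $x\cap y$, which has probability $J$. For $B\ge2$, a range-$B$ MinHash function~\cite{LK} is $h=g\circ h_{\min}$. Here $g\colon[m]\to[B]$ is an independent random function under which any two distinct values collide with probability $1/B$. Hence $\Pr[h(x)\ne h(y)]=(1-J)(1-1/B)$.

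All users share $K$ independent functions $h_1,\dots,h_K$ of this kind. Both mechanisms of~\cite{ABS} set their noise level using
\[
\mu=K\rho\,(1-1/B)\qquad\text{and}\qquad L_0=\mu+\sqrt{3\ell\mu}.
\]

\subsection{Privacy for Close Vectors}

One lemma gives privacy for both mechanisms.

\begin{lemma}\label{lem:privacy}
Let $L\ge L_0$. Pass each $h_i(x)$ independently through a randomizer whose output probabilities (or densities) on any two inputs are within a factor $e^{\varepsilon/L}$. The resulting mechanism is
\begin{enumerate}
\item[(a)] $(\varepsilon,\delta)$-LDP if $\mu\ge3\ell$ or $\mu\le\delta$, and
\item[(b)] $(0,\varepsilon)$-LDP in all cases.
\end{enumerate}
\end{lemma}

\begin{proof}
For neighbors $x,y$, the number $D$ of indices with $h_i(x)\ne h_i(y)$ is binomial with mean at most $\mu$. Let $P_x,P_y$ be the probabilities of an event on the two inputs, given the hash functions. Only $D$ coordinates differ in distribution, so $P_y\ge e^{-\varepsilon D/L}P_x$. As $P_x\le1$, this implies
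\[
P_x\le e^\varepsilon P_y+\mathbf 1[D>L]
\qquad\text{and}\qquad
P_x\le P_y+\varepsilon D/L .
\]
Take expectations. For (a) we need $\Pr[D>L]\le\delta$. If $\mu\ge3\ell$, this follows from~\eqref{eq:chernoff} with $\beta=\sqrt{3\ell/\mu}$. If $\mu\le\delta$, it follows from $\Pr[D\ge1]\le\mu$. For (b), use $\E[D]\le L$.\qed
\end{proof}

\section{LDP Sketches via Randomized Response}\label{sec:rr}

This section analyzes \texttt{RRMinHash} exactly as it is defined in~\cite{ABS}.

\myparagraph{Preprocessing}
Let $L=\lceil L_0\rceil$. Independently for each $i$, a user reports $\hat x_i=h_i(x)$ with probability $p^*=e^{\varepsilon/L}/(e^{\varepsilon/L}+B-1)$, and otherwise reports one of the other $B-1$ values uniformly. This randomizer meets the hypothesis of Lemma~\ref{lem:privacy}.

Equivalently, the user \emph{keeps} $h_i(x)$ with probability
\[
\lambda=\frac{Bp^*-1}{B-1}=\frac{e^{\varepsilon/L}-1}{e^{\varepsilon/L}+B-1}
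\]
and otherwise \emph{redraws} it uniformly from all of $[B]$, because $\lambda+(1-\lambda)/B=p^*$.

\myparagraph{Similarity Estimation}
Let $\pc$ be the fraction of coordinates in which the responses of two users agree. The estimator is
\begin{equation}\label{eq:estimator}
\hat J_{RR}=\frac{(B-1)(B\pc-1)}{(Bp^*-1)^2}=\frac{\pc-1/B}{(1-1/B)\,\lambda^2}.
\end{equation}

\begin{lemma}\label{lem:error}
For all $B$, $K$, $x$, and $y$, the estimator is unbiased, and with probability at least $1-\df$,
\[
|\hat J_{RR}-J|\le\lambda^{-2}\sqrt{2\ln(2/\df)/K}.
\]
\end{lemma}

\begin{proof}
Consider one coordinate. With probability $\lambda^2J$, both users keep their values and $h_{\min}(x)=h_{\min}(y)$, so the responses agree. Otherwise some user redraws, or $g$ is applied to two distinct values. Either way, the responses agree with probability $1/B$. Thus $K\pc$ is binomial with success probability $1/B+(1-1/B)\lambda^2J$, and~\eqref{eq:estimator} gives
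\[
\hat J_{RR}-J=\frac{\pc-\E[\pc]}{(1-1/B)\,\lambda^2}.
\]
Now apply~\eqref{eq:hoeffding} and $1-1/B\ge1/2$.\qed
\end{proof}

\myparagraph{Utility Analysis}
It remains to choose $K\ge\varepsilon/\rho$ so that $1/\lambda$ stays bounded.

\begin{theorem}\label{thm:rr}
Let $\varepsilon>0$, $B=2$, and $K=\lceil(\varepsilon+6\ell)\tau/\alpha\rceil$. Then \textnormal{\texttt{RRMinHash}} is $(\varepsilon,\delta)$-LDP, and for any two user vectors, with probability at least $1-\df$,
\[
|\hat J_{RR}-J|\le\Bigl(3+\frac{12\ell+4}{\varepsilon}\Bigr)^{2}\sqrt{2\ln(2/\df)}\;\sqrt{\frac{\alpha}{\tau\varepsilon}}.
\]
In particular, the error is $O(\sqrt{\alpha/(\tau\varepsilon)})$ uniformly over all $\varepsilon\ge\delta$.
\end{theorem}

\begin{proof}
We have $\mu=K\rho/2\ge3\ell$. This gives privacy by Lemma~\ref{lem:privacy}(a). It also gives $L\le2\mu+1\le\varepsilon+6\ell+2$, and therefore
\[
\frac1\lambda=1+\frac{2}{e^{\varepsilon/L}-1}\le1+\frac{2L}{\varepsilon}\le3+\frac{12\ell+4}{\varepsilon}.
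\]
Insert this and $K\ge\varepsilon\tau/\alpha$ into Lemma~\ref{lem:error}.\qed
\end{proof}

\begin{corollary}\label{cor}
Run the mechanism of Theorem~\ref{thm:rr} with $\max\{\varepsilon,\delta\}$ in place of $\varepsilon$. It is $(\varepsilon,\delta)$-LDP, and with probability at least $1-\df$ its error is $O(\sqrt{\alpha/(\tau\varepsilon)})$, uniformly over all $\varepsilon>0$.
\end{corollary}

\begin{proof}
Only $\varepsilon<\delta$ is new. Then the mechanism is $(0,\delta)$-LDP by Lemma~\ref{lem:privacy}(b). Its error is $O(\sqrt{\rho/\delta})$, and $\rho/\delta\le\rho/\varepsilon$.\qed
\end{proof}

The leading factor in Theorem~\ref{thm:rr} is at most an absolute constant once $\varepsilon\ge1+\ell$. The parameters used in~\cite{ABS} are covered as well: $B=3$ and $\varepsilon\ge L\ln4$ give $\lambda\ge1/2$, so Lemma~\ref{lem:error} bounds the error by $\sqrt{32\ln(2/\df)/K}$. The choice $B=2$, which the proof in~\cite{ABS} has to exclude, is the one that its experiments recommend.

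\section{LDP Sketches via Laplace Noise}\label{sec:lap}

For \texttt{NoisyMinHash}, \cite[Theorem~3]{ABS} states an error of $\tilde O(\rho^{4/5}\varepsilon^{-2/5})$. Its proof uses $\varepsilon>1$ and, through \cite[Lemma~1]{ABS}, the assumption $J\ge1-\rho$. Without the latter the bound is false (Appendix~\ref{app}), so we make it explicit.

\myparagraph{Preprocessing}
A user obtains $\hat x_i$ by adding to $h_i(x)$ an independent Laplace variable of scale $b=(B-1)L_0/\varepsilon$. This noise has density $e^{-|z|/b}/(2b)$, mean $0$, second moment $2b^2$, and fourth moment $24b^4$. Hash values differ by at most $B-1$, so Lemma~\ref{lem:privacy} applies with $L=L_0$.

\myparagraph{Similarity Estimation}
Let $Z=\frac1K\sum_i(\hat x_i-\hat y_i)^2$. For $B=2$, the estimator of~\cite{ABS} is $\hat J_{Lap}=1-2Z+8b^2$. Here $|h_i(x)-h_i(y)|$ is a $0/1$ variable with mean $q=(1-J)/2$. Using $(u+v+w)^4\le27(u^4+v^4+w^4)$, we get
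\begin{equation}\label{eq:moments}
\E[Z]=q+4b^2,\qquad
\Var[Z]\le\frac{\E[(\hat x_1-\hat y_1)^4]}{K}\le\frac{27(q+48b^4)}{K}.
\end{equation}
In particular, $\hat J_{Lap}-J=-2(Z-\E[Z])$.

\myparagraph{Utility Analysis}
These two moments are enough.

\begin{theorem}\label{thm:lap}
Let $\varepsilon\ge\delta$ and $B=2$. For some $K$, \textnormal{\texttt{NoisyMinHash}} is $(\varepsilon,\delta)$-LDP, and for any pair with $J\ge1-\alpha/\tau$, with probability at least $1-\df$,
\[
|\hat J_{Lap}-J|=O\bigl((\alpha/\tau)^{4/5}\varepsilon^{-2/5}\bigr).
\]
\end{theorem}

\begin{proof}
Put $s=\varepsilon\sqrt\rho$, so that the target is $O(\rho s^{-2/5})$. Note that $q\le\rho$.

If $s\le\delta^2$, take $K=1$. Since $\varepsilon\ge\delta$, we have $\mu\le\sqrt\rho\le\delta$, which gives privacy, and $b\le L_0/\delta=O(\sqrt\rho)$. As $Z\ge0$, \eqref{eq:moments} gives $\E|Z-\E[Z]|\le2\E[Z]=O(\rho)$. By Markov's inequality the error is $O(\rho)$. This suffices because $s\le1$.

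If $s>\delta^2$, take $K=\lceil(s+6\ell)/\rho\rceil$. Then $\mu\ge3\ell$, which gives privacy and $L_0\le2\mu\le s+6\ell+1=O(s)$. So again $b=O(\sqrt\rho)$, and \eqref{eq:moments} gives $\Var[Z]=O(\rho/K)=O(\rho^2/s)$. By Chebyshev's inequality the error is $O(\rho s^{-1/2})$. This suffices because $s>\delta^2$.\qed
\end{proof}

Budgets $\varepsilon<\delta$ are handled as in Corollary~\ref{cor}. Theorem~\ref{thm:lap} has no logarithmic factors in $\rho$ or $\varepsilon$. Its constant is polynomial in $1/\delta$ and $1/\df$, a dependence that the statement in~\cite{ABS} leaves unspecified.

\myparagraph{Comparing the Two Mechanisms}
For $\varepsilon\ge\delta$, the $K$ of Theorem~\ref{thm:rr} gives $b=O(1)$. By~\eqref{eq:moments} and Chebyshev's inequality, \texttt{NoisyMinHash} then has error $O(\sqrt{\rho/\varepsilon})$ on arbitrary pairs, as \texttt{RRMinHash} does. For fixed $\varepsilon$, Appendix~\ref{app} shows that neither mechanism does better.

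\section{Related Work}\label{sec:related}

The mechanisms, the estimators, and both error rates are due to Aum\"uller et al.~\cite{ABS}. We know of no other proof of these rates. Lemma~\ref{lem:privacy}(a) follows their plan of charging to $\delta$ the event that many hash values differ. Fernandes et al.~\cite{FKM} use a similar plan for other locality-sensitive hash functions.

Li and Li~\cite{LL} observed that the noise level of~\cite{ABS} does not always guarantee privacy, and they corrected the mechanism. They take the collision probability from the calculation in~\cite{ABS}. The gap in the privacy proof is that~\eqref{eq:chernoff} is applied without the condition $\beta\le1$. The term $6\ell$ in our choice of $K$ enforces this condition, so the original noise level can stay.

Randomized response goes back to Warner~\cite{Warner}. Describing it as keeping or redrawing a value is standard, and underlies the privacy blanket of Balle et al.~\cite{BBGN}. The split into true and accidental collisions is the usual explanation of range-$B$ MinHash, and~\cite{ABS} uses it for the sketch without noise. Our simplification comes from making a single such split for hashing and noise together.

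The appendix uses Le Cam's two-point method~\cite{Tsybakov}. That local randomizers shrink divergences by the square of their budget is an idea from Duchi et al.~\cite{DJW}. Square-root lower bounds for general two-party private protocols were proved by McGregor et al.~\cite{MMPRTV}.

\begin{thebibliography}{99}

\bibitem{ABS} Aum\"uller, M., Bourgeat, A., Schmurr, J.: Differentially private sketches for Jaccard similarity estimation. arXiv:2008.08134 (2020)

\bibitem{BBGN} Balle, B., Bell, J., Gasc\'on, A., Nissim, K.: The privacy blanket of the shuffle model. In: CRYPTO (2019). arXiv:1903.02837

\bibitem{Broder} Broder, A.Z.: On the resemblance and containment of documents. In: Compression and Complexity of Sequences (1997)

\bibitem{DJW} Duchi, J.C., Jordan, M.I., Wainwright, M.J.: Local privacy and statistical minimax rates. In: FOCS (2013)

\bibitem{DMNS} Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: TCC (2006)

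\bibitem{FKM} Fernandes, N., Kawamoto, Y., Murakami, T.: Locality sensitive hashing with extended differential privacy. arXiv:2010.09393 (2020)

\bibitem{Hoeffding} Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30 (1963)

\bibitem{LK} Li, P., K\"onig, A.C.: $b$-bit minwise hashing. In: WWW (2010)

\bibitem{LL} Li, X., Li, P.: Differentially private one permutation hashing and bin-wise consistent weighted sampling. arXiv:2306.07674 (2023)

\bibitem{MMPRTV} McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., Vadhan, S.: The limits of two-party differential privacy. In: FOCS (2010)

\bibitem{MU} Mitzenmacher, M., Upfal, E.: Probability and Computing. Cambridge University Press (2005)

\bibitem{Tsybakov} Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)

\bibitem{Warner} Warner, S.L.: Randomized response: a survey technique for eliminating evasive answer bias. J. Amer. Statist. Assoc. 60, 63--69 (1965)

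\end{thebibliography}

\appendix

\section{Limits of the Original Statements}\label{app}

This appendix shows that the bounds of~\cite{ABS} cannot hold without restrictions on the budget (for \texttt{RRMinHash}) and on the pair (for \texttt{NoisyMinHash}). Let each $g$ be a uniformly random function. We use three facts about Kullback--Leibler divergence~\cite[Section~2.4]{Tsybakov}: it is additive over independent coordinates, it satisfies $\mathrm{KL}(P\|Q)\le\int(P-Q)^2/Q$, and total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

\begin{proposition}
Run either unchanged mechanism with any $B$ and $K$, and let $0<t\le\frac12\min\{1,\sqrt{\ell\rho}/\varepsilon\}$. Take one pair of user vectors with similarity $1/2$ and one with similarity $1/2+t$. On one of these pairs, the estimator errs by at least $t/2$ with probability at least $1/3$.
\end{proposition}

\begin{proof}
Let $R_a$ be the law of the response to hash value $a$. The pairs $(\hat x_i,\hat y_i)$ are independent with law $Q_J=JQ_1+(1-J)Q_0$, where
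\[
Q_1=\frac1B\sum_aR_a\otimes R_a,\qquad Q_0=\frac1{B^2}\sum_{a,a'}R_a\otimes R_{a'}.
\]
Put $\eta=\varepsilon/L_0$. Any two $R_a$ are pointwise within a factor $e^\eta$, and hence so are $Q_0$ and $Q_1$. Thus $|Q_1-Q_0|\le\tanh(\eta/2)(Q_1+Q_0)\le\eta Q_{1/2}$, which gives $\mathrm{KL}(Q_{1/2+t}\|Q_{1/2})\le t^2\eta^2$.

Since $L_0^2\ge3\ell\mu\ge3\ell K\rho/2$, the divergence over all coordinates is at most $Kt^2\eta^2\le1/6$. The total variation distance is therefore below $1/3$. If the claim failed, the event that the estimate exceeds $(1+t)/2$ would have probability below $1/3$ on the first pair and above $2/3$ on the second, a contradiction.\qed
\end{proof}

Every rational similarity occurs when $m$ is large enough. So for fixed $\delta$ and $\df<1/3$, both mechanisms have worst-case error $\Omega(\min\{1,\sqrt\rho/\varepsilon\})$, whatever $B$ and $K$ are. This has two consequences.
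\begin{enumerate}
\item For $\varepsilon=\sqrt\rho\to0$, the error is $\Omega(1)$ while $\sqrt{\rho/\varepsilon}\to0$. So the constant in \cite[Theorem~2]{ABS} cannot be uniform over all $\varepsilon>0$ without an adjustment such as Corollary~\ref{cor}.
\item For $\varepsilon=2$ and $\rho\to0$, the error is $\Omega(\sqrt\rho)$, which is not $\tilde O(\rho^{4/5})$. So \cite[Theorem~3]{ABS} does not hold for arbitrary pairs.
\end{enumerate}

\end{document}
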